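# Breaking the Curse of Multiagency in Robust Markov Games with One or a Few Batches of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Mazumdar, Chi and Wierman (2024) learn equilibria of distributionally robust Markov games from one non-adaptive batch of simulator calls. Their batch is proportional to the number $\prod_{i=1}^nA_i$ of joint actions, and later algorithms that avoid this product sample adaptively over many rounds. We show that adaptivity is not needed to remove the exponential dependence on $n$. Fix the horizon and the accuracy, let $S$ be the number of states, and let $A=\max_iA_i$. One batch of $S^{\mathrm{polylog}\,A}\cdot\widetilde O(\sum_iA_i)$ samples, chosen from the known rewards alone, suffices to learn a robust correlated equilibrium. For robust coarse correlated equilibria we also determine the value of further batches. With $R$ batches, $S^{O((1+\log A/R)^2)}\cdot\widetilde O(\sum_iA_i)$ samples suffice, and $S^{\Omega((\log A/R)^2)}$ samples are necessary for all $R$ up to order $\log A$.

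## 1 Introduction

Policies trained in a simulator are usually deployed under somewhat different dynamics. Robust Markov games (RMGs) model this by letting each agent judge a joint policy by its worst-case return over a set of transition kernels. The statistical task is to find an approximate equilibrium from few samples of the nominal kernel.

### 1.1 Adaptivity in robust multi-agent learning

Consider $n$ agents, $S$ states, horizon $H$, known rewards, and total variation (TV) uncertainty sets of radii $\sigma_i$. Write $D=\min\{H,1/\min_i\sigma_i\}$. The main theorem of Shi et al. (2024a) states that, for $\varepsilon\le\sqrt D$,

$$\widetilde O\Big(\frac{SH^3D\prod_iA_i}{\varepsilon^2}\Big)\tag{1}$$

non-adaptive samples suffice to learn an $\varepsilon$-robust Nash equilibrium (NE), correlated equilibrium (CE) or coarse correlated equilibrium (CCE). Non-adaptive samples can all be generated in parallel before learning starts. However, (1) is exponential in $n$.

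Wang (2026) learns a robust CCE of the same model from $\widetilde O(SAH^5D^4/\varepsilon^4)$ samples. That algorithm alternates between sampling and updating strategies, over a number of rounds polynomial in $A$, $H$ and $1/\varepsilon$. To our knowledge, every non-adaptive guarantee for this model still contains $\prod_iA_i$. We therefore ask:

> *How much adaptivity does it take to avoid the joint action space?*

### 1.2 Main contributions

We allow the learner $R$ batches of simulator calls, so $R=1$ is non-adaptive sampling. In this summary $H$ and $\varepsilon$ are fixed. Section 4.2 gives the full dependence.

- *One batch breaks the curse.* For robust CE and CCE, the product in (1) can be replaced by $S^{\mathrm{polylog}\,A}\sum_iA_i$, with no additional assumption on the game (Theorem 1). The bound is nearly linear in $n$.
- *The trade-off between batches and samples.* For robust CCE the exponent of $S$ is $O((1+\log A/R)^2)$. A lower bound, valid for all three solution concepts, matches this exponent (Theorem 2). In particular, polynomial sample complexity requires $\Omega(\log A)$ batches.
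- *The batch must use the rewards.* A single batch chosen without them needs exponentially many samples (Proposition 1).

**Notation.** We write $[m]=\{1,\dots,m\}$, $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, and $\mathrm{sp}(V)=\max V-\min V$. Logarithms are natural unless a base is shown, and $\log_+x=\max\{\log x,0\}$. The letters $c,C$ denote positive universal constants. Throughout, $S\ge2$, $A=\max_iA_i\ge2$, and $\eta=\varepsilon/H$.

## 2 Background: Standard Markov Games

A finite-horizon Markov game has states $\mathcal S=[S]$, action sets $\mathcal A_i=[A_i]$ and joint actions $\mathcal A=\prod_i\mathcal A_i$. If $a\in\mathcal A$ is played in state $s$ at step $h\in[H]$, agent $i$ receives $r_{i,h}(s,a)\in[0,1]$ and the next state is drawn from $P_{h,s,a}\in\Delta(\mathcal S)$.

A Markov policy $\pi$ specifies a distribution $\pi_h(s)\in\Delta(\mathcal A)$ for every $(h,s)$. Its value $V^{\pi,P}_{i,h}(s)$ is the expected reward of agent $i$ over steps $h,\dots,H$, starting from $s$.

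For a one-shot game with payoffs $u_i:\mathcal A\to\mathbb R$, the *gain* of a map $f:\mathcal A_i\to\mathcal A_i$ is

$$G_{i,f}(a)=u_i(f(a_i),a_{-i})-u_i(a).$$

We identify an action $b$ with the constant map $b$. Functions of $a$ extend to distributions by expectation.

## 3 Distributionally Robust Markov Games

### 3.1 Model and solution concepts

We use the model of Shi et al. (2024a). There is an unknown nominal kernel $P^0$, and agent $i$ has a radius $\sigma_i\in[0,1]$. The robust value $V^\pi_{i,h}(s)$ is the infimum of $V_{i,h}^{\pi,P}(s)$ over kernels whose rows are each within TV distance $\sigma_i$ of the corresponding row of $P^0$. Define

$$\rho_i(P,V)=\min\{P'V:\ P'\in\Delta(\mathcal S),\ \tfrac12\|P'-P\|_1\le\sigma_i\}.$$

The robust Bellman equation (Iyengar, 2005; Shi et al., 2024a) reads

$$V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}\big[r_{i,h}(s,a)+\rho_i(P^0_{h,s,a},V^\pi_{i,h+1})\big],\qquad V^\pi_{i,H+1}=0.\tag{2}$$

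A policy $\pi$ is an $\varepsilon$-*robust CCE* if no agent $i$ can raise $V^\pi_{i,1}(s)$ by more than $\varepsilon$, at any $s$, by switching to an independent Markov policy. It is an $\varepsilon$-*robust NE* if it is also a product policy. It is an $\varepsilon$-*robust CE* if no agent gains more than $\varepsilon$ by applying maps $f_{h,s}:\mathcal A_i\to\mathcal A_i$ to its recommended actions. By (2), best responses can be taken deterministic, so every $\varepsilon$-robust CE is an $\varepsilon$-robust CCE.

### 3.2 Batched sampling from a generative model

The rewards and radii are known, as in Shi et al. (2024a) and Wang (2026). A query $(h,s,a)$ returns an independent draw from $P^0_{h,s,a}$.

An *$R$-batch learner* submits at most $R$ lists of queries and then outputs a Markov policy. Each list may depend on the known quantities, on internal randomness, and on the answers to earlier lists. We write $N_{\mathsf{all}}$ for the total query budget.

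## 4 Algorithm and Theory

### 4.1 Robust value iteration on a self-play design

The algorithm decides where to sample by simulating no-regret play on the *immediate rewards only*. This simulation uses no samples. It then runs robust value iteration over the joint actions that the simulation produced.

Let $\mathcal F_i$ be the set of all maps $\mathcal A_i\to\mathcal A_i$ for CE, and the set of constant maps for CCE. Each step has $K$ phases, with $K=1$ for CE and $K=\min\{\lceil R/H\rceil,\lceil\log A\rceil\}$ for CCE. Set

$$\gamma=\frac\eta{14},\qquad\kappa=\frac{\log A}K+\log\frac1\gamma,\qquad\lambda=\frac\kappa\gamma .$$

**Online learners.** Agent $i$ has a prior $q_i\in\Delta(\mathcal A_i)$ with full support. It also has a deterministic online learner, which proposes $\bar p^t\in\Delta(\mathcal A_i)$ and then observes $v^t\in[0,1]^{\mathcal A_i}$, for $t\in[T]$. We use two published guarantees. Both hold for every sequence $(v^t)$.

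- *CCE.* Take exponential weights with prior $q_i$ and rate $\gamma$. Its regret against $x\in\Delta(\mathcal A_i)$ is at most $\mathrm{KL}(x\|q_i)/\gamma+\gamma T/8$ (Cesa-Bianchi and Lugosi, 2006). With $T=\lceil2\lambda/\gamma\rceil$,
$$\frac1T\sum_t\langle x-\bar p^t,v^t\rangle\le\gamma+\frac{\mathrm{KL}(x\|q_i)}{2\lambda}.\tag{3}$$
- *CE.* Take $q_i$ uniform, and a learner such that
$$\frac1T\sum_t\langle\bar p^tF-\bar p^t,v^t\rangle\le\gamma\quad\text{for every stochastic matrix }F.\tag{4}$$
This is possible with $T=O(\gamma^{-2}A\log A)$ (Blum and Mansour, 2007). It is also possible with $T=(\log(2A)/\gamma)^{O(1/\gamma)}$ (Dagan et al., 2024; Peng and Rubinstein, 2024). We use the smaller $T$.

**The design.** Fix one-shot rewards $r_i:\mathcal A\to[0,1]$. In round $t$ the agents independently draw

$$a_i^t\sim p_i^t:=(1-\gamma)\bar p_i^t+\gamma q_i,$$

and learner $i$ observes $r_i(\cdot,a^t_{-i})$. Let $\mu(r,q)$ be the law of $a^t$ for uniformly random $t\in[T]$. Independent draws from $\mu(r,q)$ use independent simulations.

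**The objective.** For an array $G=(G_{i,f})_{i\in[n],f\in\mathcal F_i}$, let

$$\Psi_q(G)=\max_{i,f}G_{i,f}\quad\text{(CE)},\qquad\Psi_q(G)=\max_i\frac1\lambda\log\sum_bq_i(b)e^{\lambda G_{i,b}}\quad\text{(CCE)}.$$

In both cases $\Psi_q$ is convex and monotone, and it commutes with adding a constant to all entries. The remaining parameters are

$$B=24D\sqrt{\log S}\,\log_2\frac{16D}\gamma,\qquad\Lambda=\frac{3TB^2\kappa}{\gamma^2},\qquad W=2e^{2\Lambda},$$

$$M=\Big\lceil\frac{25D^2W^2}{\gamma^2}\log\frac{2SHK\sum_i|\mathcal F_i|}\delta\Big\rceil,\qquad N=\Big\lceil\frac{6D^2}{\gamma^2}\log\frac{2SHKnAM}\delta\Big\rceil .$$

**Algorithm 1.** Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$, do the following for all states $s$ in parallel. Start from uniform priors $q^1$, and run phases $\ell=1,\dots,K$:

1. Draw $a^1,\dots,a^M$ independently from $\mu(r_{\cdot,h}(s,\cdot),q^\ell)$.
2. For all $j\in[M]$, $i\in[n]$ and $b\in\mathcal A_i$, query $(h,s,(b,a^j_{-i}))$ $N$ times. With $\widehat P$ the empirical law of the answers, set
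$$\widehat u_i(b,j)=r_{i,h}(s,(b,a^j_{-i}))+\rho_i(\widehat P,\widehat V_{i,h+1}).$$
3. For $\omega\in\Delta([M])$, let $\widehat G_{i,f}(\omega)=\sum_j\omega_j[\widehat u_i(f(a_i^j),j)-\widehat u_i(a_i^j,j)]$. Choose $\omega$ minimizing $\Psi_{q^\ell}(\widehat G(\omega))$.
4. Record $\pi^\ell=\sum_j\omega_j\delta_{a^j}$, $\widehat G^\ell=\widehat G(\omega)$ and $\widehat v_i^\ell=\sum_j\omega_j\widehat u_i(a_i^j,j)$.
5. For CCE, set $q_i^{\ell+1}(b)\propto q_i^\ell(b)\exp(\lambda\widehat G^\ell_{i,b})$.

After the last phase, set $\widehat\pi_h(s)=\frac1K\sum_\ell\pi^\ell$ and $\widehat V_{i,h}(s)=\frac1K\sum_\ell\widehat v_i^\ell$. The output is $\widehat\pi$.

The phase-1 queries depend on no sample, so those of all steps and states form one batch. The algorithm therefore uses at most $1+H(K-1)\le R$ batches, and it is non-adaptive when $K=1$.

### 4.2 Sample complexity: upper and lower bounds

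The upper bound is proved in Appendix B.

**Theorem 1 (Upper bound).** *Consider any RMG, any $\delta\in(0,1)$ and any $\varepsilon\in(0,H/2]$. With probability at least $1-\delta$, Algorithm 1 outputs an $\varepsilon$-robust equilibrium using*

$$N_{\mathsf{all}}\le S^{Ck}\,H\Big(\sum_{i=1}^nA_i\Big)\log^3\frac{2nAH}\delta$$

*samples, where $k$ does not depend on $n$.*

*(a) For robust CCE with any number $R\ge1$ of batches,*
$$k=\frac{D^2}{\eta^4}\Big(\frac{\log A}{\lceil R/H\rceil}+\log\frac1\eta\Big)^2\log^2\frac D\eta .$$

*(b) For robust CE with one batch,*
$$k=\frac{D^2}{\eta^2}\min\Big\{\frac{A\log A}{\eta^2},\Big(\frac{\log 2A}\eta\Big)^{C/\eta}\Big\}\log\frac A\eta\,\log^2\frac D\eta .$$

The two lower bounds are proved in Appendix C. In both, $H\ge3$, every agent has $A$ actions, and the radii $\sigma_i\in[0,1/2]$ are arbitrary. They are stated for CCE and hence apply to CE and NE.

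**Theorem 2 (Lower bound for $R$ batches).** *Suppose $\eta\le2^{-10}$, $S\ge\eta^{-8}$, $A^{1/(R+1)}\ge\eta^{-16}$ and $n\ge A\eta^{-2}\log S$. For every $R$-batch learner with*

$$N_{\mathsf{all}}\le S^{ck'},\qquad k'=\frac1{\eta^4\log(1/\eta)}\Big(\frac{\log A}R\Big)^2,$$

*there is an RMG on which it fails to output an $\varepsilon$-robust CCE with probability at least $1/2$.*

**Proposition 1 (Batches that ignore the rewards).** *Suppose $S\ge4$, $n\ge2$ and $t:=64\eta\le1/2$. Let $\mathsf h$ be the binary entropy in nats. Consider a one-batch learner whose queries do not depend on the rewards. If $N_{\mathsf{all}}\le\frac12(A^{1-t}e^{-\mathsf h(t)})^{n-1}$, then on some RMG it fails to output an $\varepsilon$-robust CCE with probability at least $1/4$.*

**Comparison with non-adaptive sampling.** For $R=1$, Theorem 1 turns the exponential dependence on $n$ in (1) into a nearly linear one. Our batch is chosen using the rewards, which the algorithm of Shi et al. (2024a) uses only for planning. Proposition 1 shows that this change is necessary.

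The improvement concerns games with many agents: it starts once $\sum_i\log A_i$ exceeds a constant multiple of $k\log S$. For few agents (1) is smaller, and we do not improve (1) for NE.

**Optimality of the exponent.** In the range of Theorem 2, the CCE exponents satisfy

$$k/k'=O\big(D^2\min\{R,H\}^2\log^3(D/\eta)\big).$$

At a fixed horizon, the exponent is thus tight in $A$ and $R$, and tight in $\varepsilon$ up to logarithmic factors. For one batch and radii of constant order, it is $(H/\varepsilon)^4\log^2A$ up to powers of $\log(H/\varepsilon)$.

**Comparison with adaptive sampling.** With unlimited batches, the bound of Wang (2026) is smaller than ours. Theorem 2 shows that no polynomial bound is possible with few batches. Indeed, fix $H\ge3$ and $\eta=2^{-10}$, and take $S=A$ and $n=\lceil A\eta^{-2}\log S\rceil$. Polynomial sample complexity then forces $R=\Omega(\log A)$. By Theorem 1, $O(\log A)$ batches suffice.

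**Technical challenges and insights.** The design is built without the transitions, yet it must cover an equilibrium of every stage game that can arise. By duality, it suffices to handle one weighted collection of deviations at a time. We let each agent try its deviation with a probability that grows with its weight. The expected number of such trials per round is bounded independently of $n$, so the law of the simulation changes by a bounded factor.

These trials neutralize the unknown part of the payoffs, because a next state carries only $\log S$ nats about who deviated. The robust backup is nonlinear in the transition law, so this step needs a chaining argument. Additional batches shorten the simulation and also lower the cost of each trial, which explains the square in $(\log A/R)^2$.

## 5 Related Works

**Robust Markov games.** The closest works are Shi et al. (2024a) and Wang (2026). Our span bound follows the former. The tail formula and plug-in error bound in Lemma 1 appear in the latter. Adaptive algorithms also avoid the joint action space under other uncertainty sets (Shi et al., 2024b; Jiao and Li, 2024; Gai and Shi, 2026).

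**Standard games.** Li et al. (2022) learn a CCE from $\widetilde O(SH^4\sum_iA_i/\varepsilon^2)$ adaptive samples. Zhang et al. (2020) distinguish reward-aware from reward-agnostic sampling, and prove a product lower bound for the latter with two agents. Hart and Nisan (2013) discuss the query cost of simulating no-regret dynamics adaptively. Daskalakis et al. (2023) use bounded density ratios to find smooth equilibria inside random sets of actions, an idea related to our subsampling step.

**Influence in large populations.** The principle that few noisy agents can noticeably affect a public outcome is due to Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). Sugaya and Wolitzky (2026) give an information-theoretic treatment. Lemma 3 is a version of this principle for robust backups.

**Other tools.** The dual view of CE comes from Hart and Schmeidler (1989). Our phases are entropic proximal steps in the spirit of Nemirovski (2004). Hiding a chain of secrets, one per batch, is a standard device for parallel lower bounds (Nemirovski, 1994; Balkanski and Singer, 2018).

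## 6 Conclusion

With known rewards, one batch of samples breaks the curse of multiagency for robust CE and CCE. For CCE, further batches reduce the exponent quadratically, and this rate is optimal. The exact dependence of the exponent on $H$ and the radii remains open, as does its dependence on $A$ for CE.

## A Preliminaries

The backup $\rho_i(P,V)$ is monotone in $V$ and commutes with adding a constant to $V$.

**Lemma 1.** *Let $\min V=0$. Then*

$$\rho_i(P,V)=\int_0^{\max V}\max\{P(V>x)-\sigma_i,0\}\,dx\ \in\ [0,(1-\sigma_i)\max V].\tag{5}$$

*Suppose also that $\max V\le2D$, and let $\widehat P$ be the empirical law of $N$ draws from $P$. Then $E=|\rho_i(\widehat P,V)-\rho_i(P,V)|$ satisfies $\mathbb E E^2\le D^2/N$. For $L\ge1$, we have $E\le D\sqrt{6L/N}$ with probability at least $1-e^{-L}$.*

*Proof.* Every feasible $P'$ satisfies $P'(V>x)\ge\max\{P(V>x)-\sigma_i,0\}$. Moving the top $\sigma_i$ of the mass to a minimizer of $V$ gives equality for all $x\ge0$. This proves (5).

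Hence $E\le\int_0^{2D}|\widehat P(V>x)-P(V>x)|\,dx$. Each integrand has $L^2$ norm at most $1/(2\sqrt N)$, so Minkowski's inequality gives the moment bound. Changing one draw changes $E$ by at most $2D/N$. McDiarmid's inequality then gives $E\le D(1+\sqrt{2L})/\sqrt N\le D\sqrt{6L/N}$ with probability at least $1-e^{-L}$. ∎

A one-shot game is *admissible* for rewards $r$ if it has the form

$$u_i(a)=r_i(a)+\phi_i(P_a),\qquad\phi_i(P)=\rho_i(P,V_i),$$

with $P_a\in\Delta(\mathcal S)$, $\min V_i=0$ and $\max V_i\le2D$. In that case $\phi_i\in[0,2D]$ and $u_i\in[0,3D]$.

## B Proof of Theorem 1

The key fact is that the design covers an approximate equilibrium of every admissible game. Its proof is in Appendix B.2.

**Lemma 2 (Coverage).** *Let $\mu=\mu(r,q)$. For every game admissible for $r$, there is $\nu\in\Delta(\mathcal A)$ with $\nu\le W\mu$ pointwise and $\Psi_q(G(\nu))\le6\gamma$.*

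### B.1 Proof of learning robust CE and robust CCE

**Step 1: one phase.** Fix $(h,s,\ell)$. Condition on all randomness of steps $h+1,\dots,H$ and of the earlier phases of step $h$. This fixes $\widehat V_{\cdot,h+1}$ and $q^\ell$, and the draws of the current phase keep their stated laws. This includes $\ell=1$, because $\widehat V_{\cdot,h+1}$ uses no data from step $h$.

Suppose $\mathrm{sp}(\widehat V_{i,h+1})\le2D$ for all $i$. The stage game

$$u_i(a)=r_{i,h}(s,a)+\rho_i(P^0_{h,s,a},\widehat V_{i,h+1})$$

is then admissible up to additive constants, which do not affect gains. Take $\nu$ from Lemma 2, and let $\zeta_j=\nu(a^j)/\mu(a^j)\in[0,W]$.

For each $(i,f)$, the variables

$$\zeta_j\,[G_{i,f}(a^j)-G_{i,f}(\nu)-\gamma],\qquad j\in[M],$$

are independent, have mean $-\gamma$, and lie in an interval of length $7DW$. By Hoeffding's inequality, their sum is nonnegative with probability at most $\exp(-2M\gamma^2/(49D^2W^2))$. So all these sums are negative with probability at least $1-\delta/(2SHK)$.

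On that event $\sum_j\zeta_j>0$. The distribution $\tilde\nu\propto\sum_j\zeta_j\delta_{a^j}$ satisfies $G(\tilde\nu)\le G(\nu)+\gamma$ entrywise, and hence $\Psi_{q^\ell}(G(\tilde\nu))\le7\gamma$.

By Lemma 1, with probability at least $1-\delta/(2SHK)$, every $\widehat u_i(b,j)$ is within $\gamma$ of $u_i(b,a^j_{-i})$. On both events, the minimality of $\omega$ gives

$$\Psi_{q^\ell}(\widehat G^\ell)\le9\gamma,\qquad|\widehat G^\ell_{i,f}-G_{i,f}(\pi^\ell)|\le2\gamma,\qquad|\widehat v_i^\ell-u_i(\pi^\ell)|\le\gamma.\tag{6}$$

**Step 2: combining the phases.** Suppose (6) holds in all phases at $(h,s)$. For CCE, the update of the priors telescopes:

$$\frac1{A_i}\sum_b\exp\Big(\lambda\sum_\ell\widehat G^\ell_{i,b}\Big)=\prod_{\ell=1}^K\sum_bq_i^\ell(b)e^{\lambda\widehat G^\ell_{i,b}}\le e^{9K\gamma\lambda}.$$

Therefore $\frac1K\sum_\ell\widehat G^\ell_{i,b}\le9\gamma+\log A/(K\lambda)\le10\gamma$. For CE, (6) directly gives $\widehat G^1_{i,f}\le9\gamma$. In both cases, for all $i$ and $f\in\mathcal F_i$,

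$$G_{i,f}(\widehat\pi_h(s))\le12\gamma,\qquad|\widehat V_{i,h}(s)-u_i(\widehat\pi_h(s))|\le\gamma.\tag{7}$$

**Step 3: controlling the spans.** If (7) holds at all states, then (5) gives

$$\mathrm{sp}(\widehat V_{i,h})\le1+2\gamma+(1-\sigma_i)\,\mathrm{sp}(\widehat V_{i,h+1}).$$

As long as no phase has failed, the spans are thus at most $2\sum_{j=0}^{H-1}(1-\sigma_i)^j\le2D$, as Step 1 requires. A union bound over the $SHK$ phases shows that (7) holds everywhere with probability at least $1-\delta$.

**Step 4: summing the errors.** Let $\pi'$ arise from $\widehat\pi$ by an allowed deviation of agent $i$. At each $(h,s)$, this deviation is a mixture of maps in $\mathcal F_i$. Backward induction with (2) and (7) gives

$$V^{\widehat\pi}_{i,h}\ge\widehat V_{i,h}-(H-h+1)\gamma,\qquad V^{\pi'}_{i,h}\le\widehat V_{i,h}+13(H-h+1)\gamma .$$

The deviation therefore gains at most $14H\gamma=\varepsilon$.

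The algorithm makes $SHKMN\sum_iA_i$ queries. Substituting $T$, $B$ and $\kappa$ shows that $\Lambda=O(k\log S)$ in both cases. Each of $S$, $D$ and $1/\gamma$ is at most $e^\Lambda$. For CE, the factor $\log|\mathcal F_i|\le A\log A$ is at most $e^{2\Lambda}$. So $K$, $M$ and $N$ are each at most $e^{C\Lambda}\log(2nAH/\delta)$, which gives the stated bound. ∎

### B.2 Proof of the auxiliary lemmas

We first bound the joint influence of independent perturbations on the robust backups.

**Lemma 3 (Influence).** *Let $\phi_1,\dots,\phi_n$ come from an admissible game. Let $Z_1,\dots,Z_n$ be independent, centered and bounded. Then*

$$\mathbb E\sup_{P\in\Delta(\mathcal S)}\sum_iZ_i\phi_i(P)\le B\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}+\gamma\sum_i\mathbb E|Z_i| .$$

*Proof.* We combine Maurey's sampling argument with chaining. By symmetrization, the left side is at most $2\,\mathbb E\sup_P\sum_i\epsilon_iZ_i\phi_i(P)$, where the $\epsilon_i$ are independent uniform signs. Condition on $Z=z\ne0$, and write $\Phi(P)=(z_i\phi_i(P))_i$.

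Let $\widehat P$ be the empirical law of $4^j$ draws from $P$. By Lemma 1,

$$\mathbb E\Big[\frac{\|\Phi(\widehat P)-\Phi(P)\|_2}{\|z\|_2}+\frac{\|\Phi(\widehat P)-\Phi(P)\|_1}{\|z\|_1}\Big]\le2D2^{-j}.$$

Choose a realization $P^{(j)}$ for which both ratios are at most $2D2^{-j}$. As $P$ varies, $P^{(j)}$ takes at most $S^{4^j}$ values.

Put $J=\lceil\log_2(4D/\gamma)\rceil$ and $\Phi(P^{(-1)})=0$. For $0\le j\le J$, the increment $\Phi(P^{(j)})-\Phi(P^{(j-1)})$ takes at most $S^{2\cdot4^j}$ values, each of Euclidean norm at most $6D2^{-j}\|z\|_2$. For a finite set $\mathcal Y$,

$$\mathbb E\max_{y\in\mathcal Y}\langle\epsilon,y\rangle\le\max_{y\in\mathcal Y}\|y\|_2\sqrt{2\log|\mathcal Y|}.$$

So each increment contributes at most $12D\sqrt{\log S}\,\|z\|_2$. The remainder $\Phi(P)-\Phi(P^{(J)})$ contributes at most $2D2^{-J}\|z\|_1\le\gamma\|z\|_1/2$.

Sum these terms, multiply by two, and average over $Z$. Jensen's inequality and $J+1\le\log_2(16D/\gamma)$ finish the proof. ∎

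*Proof of Lemma 2.*

**Step 1: duality.** A *test* consists of weights $w\in\Delta([n])$ and stochastic matrices $F_i$ on $\mathcal A_i$.

- For CE, the $F_i$ are arbitrary, and we put $\bar\kappa=0$.
- For CCE, all rows of $F_i$ equal some $x_i\in\Delta(\mathcal A_i)$ with $x_i\le e^{3D\lambda}q_i$. We put $\bar\kappa=\sum_iw_i\mathrm{KL}(x_i\|q_i)$.

Define

$$\Gamma(a)=\sum_iw_i\Big[\sum_bF_i(a_i,b)\,u_i(b,a_{-i})-u_i(a)\Big].$$

Then $\Psi_q(G(\nu))$ is the maximum of $\Gamma(\nu)-\bar\kappa/\lambda$ over tests. For CCE this is the Gibbs variational formula. Its maximizer $x_i\propto q_ie^{\lambda G_{i,\cdot}(\nu)}$ obeys the constraint because $u_i\in[0,3D]$.

The objective is linear in $\nu$. In the variables $(w_iF_i)_i$ it is continuous and concave on a compact convex set, by joint convexity of relative entropy. The set $\{\nu:\nu\le W\mu\}$ is also compact and convex. By the minimax theorem, it suffices to find for each test some $\nu\le W\mu$ with

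$$\Gamma(\nu)\le6\gamma+\bar\kappa/\lambda.\tag{8}$$

**Step 2: perturbing the simulation.** Fix a test, and set

$$m=\frac{B^2}{\gamma^2\max\{1,\bar\kappa/\kappa\}},\qquad\tau_i=\frac{mw_i}{1+mw_i},\qquad\widetilde F_i=(1-\tau_i)\sum_{j\ge1}\tau_i^{j-1}F_i^j .$$

The matrix $\widetilde F_i$ is stochastic, and it equals $F_i$ for CCE. Draw independent $\xi_i^t\sim\mathrm{Bernoulli}(\tau_i)$. Run the simulation that defines $\mu$, except that $a_i^t\sim p_i^t\widetilde F_i$ whenever $\xi_i^t=1$.

Given the past, $a^t$ has a product law $z^t$ with marginals $z_i^t=(1-\tau_i)p_i^t+\tau_ip_i^t\widetilde F_i$. The series defining $\widetilde F_i$ gives $z_i^tF_i=p_i^t\widetilde F_i$. Hence $z_i^tF_i-z_i^t=(1-\tau_i)(p_i^t\widetilde F_i-p_i^t)$, and

$$\mathbb E[\Gamma(a^t)\mid\text{past}]=\sum_iw_i(1-\tau_i)\big\langle p_i^t\widetilde F_i-p_i^t,\ u_i(\cdot,z^t_{-i})\big\rangle.\tag{9}$$

We bound the two parts of $u_i(a)=r_i(a)+\phi_i(P_a)$ separately.

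**Step 3: the reward part.** The vector $r_i(\cdot,z^t_{-i})$ is the conditional mean of the vector shown to learner $i$, and $p_i^t$ is determined by the past. The bounds (3) and (4) hold on every sample path, and mixing with $q_i$ adds at most $\gamma$. The reward part of (9), averaged over $t$, therefore has expectation at most $2\gamma+\bar\kappa/(2\lambda)$.

**Step 4: the transition part.** Condition on the past, and let $Z_i=(\xi_i^t-\tau_i)/(m(1-\tau_i))$. Since $w_i(1-\tau_i)=\tau_i/m$, the transition part of the $i$-th term in (9) is

$$\frac{\tau_i}m\Big(\mathbb E[\phi_i(P_{a^t})\mid\xi_i^t=1]-\mathbb E[\phi_i(P_{a^t})\mid\xi_i^t=0]\Big)=\mathbb E[Z_i\phi_i(P_{a^t})].$$

Terms with $w_i=0$ vanish. The $Z_i$ are independent and centered, with $\mathbb EZ_i^2=w_i/m$ and $\mathbb E|Z_i|=2\tau_i/m\le2w_i$. By Lemma 3, the sum over $i$ is at most

$$\frac B{\sqrt m}+2\gamma\le\gamma\sqrt{1+\bar\kappa/\kappa}+2\gamma\le3\gamma+\frac{\bar\kappa}{2\lambda}.$$

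Together with Step 3, this gives

$$\frac1T\sum_t\mathbb E\,\Gamma(a^t)\le5\gamma+\bar\kappa/\lambda.\tag{10}$$

**Step 5: the change of measure.** Let $\mathbb P$ and $\mathbb Q$ be the laws of the original and perturbed simulations. Since $p_i^t\ge\gamma q_i$,

$$\mathbb Q(\xi,a^{1:T})=\mathbb Q(\xi)\,\mathbb P(a^{1:T})\prod_{(t,i):\,\xi_i^t=1}\frac{(p_i^t\widetilde F_i)(a_i^t)}{p_i^t(a_i^t)}\le\mathbb Q(\xi)\,\mathbb P(a^{1:T})\,e^X,\tag{11}$$

where

$$X=\kappa\sum_{t,i}\xi_i^t\quad\text{(CE)},\qquad X=\sum_{t,i}\xi_i^t\log_+\frac{x_i(a_i^t)}{\gamma q_i(a_i^t)}\quad\text{(CCE)}.$$

The summands are independent under $\mathbb Q$. For CCE, this is because the perturbed actions have the fixed laws $x_i$ and can be drawn in advance. Each summand lies in $[0,4D\lambda]$.

We have $\tau_i\le mw_i$, $\mathbb E_{b\sim x}\log_+(x(b)/q(b))\le\mathrm{KL}(x\|q)+1$, and $1+\log(1/\gamma)\le2\kappa$. In both cases these give

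$$\mathbb EX\le Tm(\bar\kappa+2\kappa)\le\Lambda,\qquad\mathrm{Var}X\le4D\lambda\Lambda .$$

By Chebyshev's inequality,

$$\mathbb Q(X>2\Lambda)\le\frac{4D\lambda}\Lambda=\frac{4D\gamma}{3TB^2}\le\frac\gamma{6D}.$$

Let $\nu$ be the law of $a^t$, for uniform $t$, under $\mathbb Q(\cdot\mid X\le2\Lambda)$. Summing (11) gives $\nu\le2e^{2\Lambda}\mu=W\mu$. Since $|\Gamma|\le3D$, the conditioning changes the left side of (10) by at most $\gamma$. This proves (8). ∎

## C Proof of Theorem 2 and Proposition 1

We use two auxiliary facts, proved in Appendix C.4.

**Lemma 4 (Embedding).** *Let $H\ge3$ and $\sigma_i\le1/2$ for all $i$. Let $\mathcal Z\subset[-1,1]^n$ have at most $S-2$ points. Consider a one-shot game $u=\alpha+\beta$ with $\alpha(a)\in[-1,1]^n$ and $\beta(a)\in\mathrm{conv}\,\mathcal Z$. There is an RMG with the following properties.*

1. *Its rewards depend only on $\alpha$ and $\mathcal Z$.*
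2. *Each row $P^0_{h,s,a}$ is a fixed function of $(h,s,\beta(a))$.*
3. *For a policy $\pi$, let $\bar\pi$ be the average of $\pi_h(1)$ over even $h<H$. If $\pi$ is an $\varepsilon$-robust CCE, then $G_{i,b}(\bar\pi)\le32\eta$ in the game $u$, for all $i$ and $b$.*

**Lemma 5 (Sign vectors).** *Let $d\ge4$ be a power of two. There is a list $\Xi_d$ of $d^4$ vectors in $\{\pm1\}^d$ such that*

$$\{\mathbb E_{\chi\in\Xi_d}[b_\chi\,\chi]:\ b\in[-1,1]^{\Xi_d}\}$$

*contains the centered Euclidean ball of radius $1/2$ and lies in the centered ball of radius $1$.*

### C.1 Constructing hard instances

**Parameters.** Let $A_0=A^{1/(R+1)}$ and $L=\lfloor\log_2A_0\rfloor$. Let $d\ge4$ be the largest power of two with $d\le(512\eta)^{-2}$. Let $Q$ be the largest power of two with $(dQ)^4\le A_0$. Set

$$\theta=\frac1{2\sqrt d},\qquad J=\Big\lfloor\frac{\log(S-2)}{\log(2d^4)}\Big\rfloor,\qquad g=Jd .$$

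The hypotheses of Theorem 2 give

$$\theta\ge256\eta,\qquad Q\ge2^{17}A_0^{1/8},\qquad J\ge\max\Big\{1,\frac{c\log S}{\log(1/\eta)}\Big\}.\tag{12}$$

**Agents and actions.** There are $g$ groups, indexed by $e$. Each group has one *leader* and $n_f=(R+1)(dQ)^4$ *followers*. The followers are indexed by the entries $\chi$ of $R+1$ copies of $\Xi_{dQ}$, viewed as sign vectors on $[d]\times[Q]$.

Each action has one component for every *level* $\ell\in[R+1]$. At level $\ell$, leader $e$ chooses a point $y_{e,\ell}\in[L]\times[d]\times[Q]$, and follower $(e,\chi)$ chooses $b_{e,\chi,\ell}\in\{\pm1\}^L$.

This uses at most $A$ actions per agent and at most $g(R+2)A_0\le A\eta^{-2}\log S$ agents. Surplus actions duplicate the first action. Surplus agents have payoff zero and no effect.

The followers' actions define

$$v_{e,\ell}(l,j,x)=\mathbb E_\chi[b_{e,\chi,\ell}(l)\,\chi(j,x)].$$

Call a point *marked* for $(e,\ell)$ if $v_{e,\ell}$ exceeds $\theta/8$ there. By Lemma 5, $\|v_{e,\ell}(l,\cdot,\cdot)\|_2\le1$. So for each $l$, at most $64/\theta^2=256d$ points are marked.

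**Secrets.** For each $(e,\ell)$, form a set $\Theta_{e,\ell}$ of $Ld$ points by choosing an independent uniform $x\in[Q]$ for every $(l,j)$. We call $(\Theta_{e,\ell})_e$ the $\ell$-th *secret*. Let $E_\ell$ be the set of joint actions that mark more than $1/8$ of its $gLd$ points.

For a fixed joint action, the number of marked secret points is a sum of independent Bernoulli variables with total mean at most $256gLd/Q$. The Chernoff bound and (12) give

$$\Pr[a\in E_\ell]\le(2048\mathrm e/Q)^{gLd/8}\le p:=A_0^{-gLd/64}.\tag{13}$$

By (12) and the choice of $d$, we have $\log(1/p)\ge ck'\log S$ and $p\le1/100$.

**Leaders' payoffs.** Let $\ell^\star(a)$ be the first $\ell$ with $a\notin E_\ell$, or $\infty$ if there is none. It depends only on the followers' actions. Let $I_e(a)=1$ if the following three conditions hold, and $I_e(a)=0$ otherwise:

- $\ell^\star<\infty$;
- $y_{e,\ell}\in\Theta_{e,\ell}$ for every $\ell\le\ell^\star$;
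- $y_{e,\ell^\star}$ is not marked.

Leader $e$ has $\alpha_e=0$ and $\beta_e=\theta I_e$.

**Followers' payoffs.** Let $U$ be uniform on $[\theta/8,\theta/4]$. Let $\hat\ell$ be the first level with $v_{e,\ell}(y_{e,\ell})\le U$, and write $y_{e,\hat\ell}=(l,j,x)$. Follower $(e,\chi)$ has $\beta_{e,\chi}=0$ and

$$\alpha_{e,\chi}(a)=\mathbb E_U\big[b_{e,\chi,\hat\ell}(l)\,\chi(j,x)\big].$$

The integrand is zero if no such level exists. Note that $\alpha$ does not depend on the secrets.

Take $\mathcal Z=(\Xi_d\cup-\Xi_d)^J$ on the leaders' coordinates, padded with zeros. It has at most $S-2$ points. By Lemma 5, its convex hull contains $[-\theta,\theta]^g$ on those coordinates. Lemma 4 thus yields a family of RMGs with common rewards, indexed by the secrets.

### C.2 Establishing the lower bound

**Step 1: every equilibrium finds the last secret.** Fix a joint action $a$, and consider the following randomized unilateral deviations. They depend on the secrets but not on $a$.

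*Leader $e$* chooses each $y_{e,\ell}$ uniformly from $\Theta_{e,\ell}$. This changes neither $\ell^\star$ nor the marks. If $\ell^\star=\infty$, its gain is zero. Otherwise its gain is $\theta(1-m_e-I_e(a))$, where $m_e$ is the marked fraction of $\Theta_{e,\ell^\star}$. The average of $m_e$ over $e$ is at most $1/8$.

*Follower $(e,\chi)$* chooses random signs with means $b^\star_{e,\chi,\ell}(l)$ such that

$$\mathbb E_\chi[b^\star_{e,\chi,\ell}(l)\,\chi(j,x)]=\theta\,\mathbf 1\{(l,j,x)\in\Theta_{e,\ell}\}.$$

These means exist by Lemma 5, since for each $l$ the right side has norm $\theta\sqrt d=1/2$.

First hold $\hat\ell$ at its value under $a$. For each $U$, the followers' average gain in group $e$ is then

$$\theta\,\mathbf 1\{y_{e,\hat\ell}\in\Theta_{e,\hat\ell}\}-v_{e,\hat\ell}(y_{e,\hat\ell}),$$

or zero if $\hat\ell$ does not exist. The subtracted term is at most $\theta/4$. If $I_e(a)=1$, then $\hat\ell\le\ell^\star$ and the indicator equals one. So this average gain is always at least $\theta I_e(a)-\theta/4$.

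It remains to account for changes in $\hat\ell$. One follower moves each $v_{e,\ell}(y_{e,\ell})$ by at most $2/n_f$. It therefore changes $\hat\ell$ with probability at most $16(R+1)/(\theta n_f)$ over $U$. This alters its payoff by at most $32/(\theta(dQ)^4)\le\theta/8$. The true average gain is thus at least $\theta I_e(a)-3\theta/8$.

Add the leader's gain to its followers' average gain, and average over the groups. The result is at least $\theta/2$ if $\ell^\star(a)<\infty$, and at least $-3\theta/8$ otherwise. The second case requires $a\in E_{R+1}$. So every $\varepsilon$-robust CCE $\pi$ satisfies, by Lemma 4 and (12),

$$\theta/2-\theta\,\bar\pi(E_{R+1})\le64\eta\le\theta/4,\qquad\text{and hence}\qquad\bar\pi(E_{R+1})\ge1/4.\tag{14}$$

**Step 2: each batch reveals at most one secret.** Draw the secrets at random. Consider a modified simulator that answers batch $j$ using $\min\{\ell^\star,j\}$ in place of $\ell^\star$. Its answers to batch $j$ depend only on secrets $1,\dots,j$. Stop the learner if it exceeds $N_{\mathsf{all}}$ queries.

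In this experiment, the queries of batch $j$ are independent of secret $j$, and the output is independent of secret $R+1$. By (13), the probability that some batch $j$ queries a joint action in $E_j$ is at most $N_{\mathsf{all}}\,p$. By (13) and Markov's inequality, the output satisfies (14) with probability at most $4p$.

**Step 3: summing up.** If $a\notin E_j$, then $\ell^\star(a)\le j$, so the two simulators answer $a$ with the same law in batch $j$. Couple them so that they agree until some batch $j$ queries $E_j$. The success probability with the true simulator, averaged over the secrets, is then at most $(N_{\mathsf{all}}+4)p$.

For $N_{\mathsf{all}}\le p^{-1/2}$, this is at most $5\sqrt p\le1/2$. Some choice of secrets attains this bound, which proves Theorem 2. ∎

### C.3 Proof of Proposition 1

Draw $a^\star\in[A]^{n-1}$ and $\omega\in\{\pm1\}$ uniformly and independently. Let $E$ be the set of joint actions that differ from $a^\star$ in at most $t(n-1)$ of the first $n-1$ coordinates.

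Agent $i<n$ has $\alpha_i(a)=\mathbf 1\{a_i=a_i^\star\}$ and $\beta_i=0$. Agent $n$ has $\alpha_n=0$ and $\beta_n(a)=\omega\,\psi(a_n)\mathbf 1\{a\in E\}$, where $\psi(1)=1$ and $\psi=-1$ elsewhere. Apply Lemma 4 with $|\mathcal Z|=2$.

If $\pi$ is an $\varepsilon$-robust CCE, then $\bar\pi(a_i\ne a_i^\star)\le32\eta=t/2$ for every $i<n$. Markov's inequality gives $\bar\pi(E)\ge1/2$. By switching to an action of sign $\omega$, agent $n$ gains $\mathbb E_{\bar\pi}[\mathbf 1_E(1-\omega\psi(a_n))]$. Summed over both values of $\omega$, this equals $2\bar\pi(E)\ge1>64\eta$. So, given $a^\star$, no policy is correct for both values of $\omega$.

The queries are independent of $a^\star$, so each lies in $E$ with probability at most $(e^{\mathsf h(t)}A^{t-1})^{n-1}$. With probability at least $1/2$, none lies in $E$. Conditional on this event and on $a^\star$, the output is independent of $\omega$, and it fails with probability at least $1/2$. ∎

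### C.4 Proof of the auxiliary facts

*Proof of Lemma 4.* Reserve states $1$ and $2$, and assign a separate state to each $z\in\mathcal Z$. Define the RMG as follows.

- *Odd steps.* Agent $i$ receives $1$ in state $1$, $(1+z_i)/2$ in state $z$, and $0$ elsewhere. The next state is $1$.
- *Even steps $h<H$, state $1$.* Agent $i$ receives $(1+\alpha_i(a))/4$. With probability $1/2$ the next state is $1$. Otherwise it is drawn from a law on $\mathcal Z$ with mean $\beta(a)$, chosen as a fixed function of $\beta(a)$.
- *All other cases.* The reward is $0$ and the next state is $2$.

Properties 1 and 2 are immediate.

At an odd step, the value equals the reward plus a constant that does not depend on the state. So at state $1$ of the preceding even step, the worst case moves mass $\sigma_i\le1/2$ from state $1$ to state $2$. The value there exceeds the common value of the other states by

$$\frac{1+\alpha_i}4+\frac12-\sigma_i+\frac{1+\beta_i}4=1-\sigma_i+\frac{u_i}4\ge0,$$

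evaluated at $\pi_h(1)$. At the odd step before it, the worst case removes mass $\sigma_i$ from state $1$. By (2), every Markov policy therefore satisfies

$$V^\pi_{i,1}(1)=1+(1-\sigma_i)\sum_{h<H\text{ even}}\Big(1-\sigma_i+\frac14u_i(\pi_h(1))\Big).$$

There are $H'=\lfloor(H-1)/2\rfloor\ge H/4$ terms. Always playing $b$ changes this value by $(1-\sigma_i)H'G_{i,b}(\bar\pi)/4$. If that is at most $\varepsilon$, then $G_{i,b}(\bar\pi)\le32\eta$. ∎

*Proof of Lemma 5.* Evaluate the $d^4$ polynomials of degree at most three over $\mathbb F_d$ at all $d$ points, and apply a nontrivial additive character. This gives sign vectors whose coordinates are uniform and four-wise independent.

The set in the lemma is compact and convex. Its support function at $z$ is $\mathbb E|Y|$, where $Y=\langle\chi,z\rangle$. We have $\mathbb EY^2=\|z\|_2^2$ and $\mathbb EY^4\le3\|z\|_2^4$. Hölder's inequality gives

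$$\frac{\|z\|_2}{2}\le\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|\le\|z\|_2 ,$$

which proves both inclusions. ∎
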